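\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ep}{\varepsilon}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title[Maximal deviations of spectral kernel estimators]
{Maximal deviations of spectral kernel estimators in the bulk of real
Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wigner matrices, kernel estimator, Bickel--Rosenblatt theorem,
domain of attraction of the normal law}

\begin{abstract}
We prove a Bickel--Rosenblatt theorem for kernel estimators of the spectral
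density of a real Wigner matrix. The off-diagonal entries need only be centred
and in the domain of attraction of the normal law, so their variance may be
infinite. We use a Schwartz kernel, a bandwidth
$(\log n)^{10}/n\le h\le n^{-\ep}$ and a compact subinterval of $(-2,2)$. The
estimator, centred at its mean, is approximated by the sum of a universal
stationary Gaussian process and an independent smooth one created by the large
entries. The maximal deviation has the standard Gumbel limit if and only if
$h^2v_n\log n\to0$, where $v_n$ is an explicit truncated moment. We also find
its asymptotic law at and above this threshold.
\end{abstract}
\maketitle

\section{Introduction}

Wigner's semicircle law is the law of large numbers of random matrix theory.
To use it for statistical inference, one has to know how far an observed
spectrum may stray from it. For a density estimated from independent data,
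this question was answered by Bickel and Rosenblatt \cite{BR}, who found the
limit law of the maximal deviation of a kernel estimator. This paper answers
it for the bulk eigenvalues of a Wigner matrix whose entries may have infinite
variance.

Let $X$ be a nondegenerate real random variable with $EX=0$, and suppose that
$$l(x)=EX^2\one(|X|\le x)$$
is slowly varying at infinity. Equivalently, $X$ is in the domain of
attraction of the normal law. Choose $b_n\to\infty$ with $nl(b_n)/b_n^2\to1$,
and put
\begin{equation}\label{wigner}
W=b_n^{-1}(X_{ij})_{n\times n},\qquad X_{ij}=X_{ji}.
\end{equation}
The $X_{ij}$, $i\le j$, are independent. Those with $i<j$ are distributed as
$X$, and the diagonal ones have an arbitrary common law on $\mathbb R$. Let
$\mu_1,\dots,\mu_n$ be the eigenvalues of $W$. Zhou \cite{Z} showed that their
empirical distribution tends to the semicircle law, whose density is
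$f(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$. He proposed the estimator
\begin{equation}\label{fn}
f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-\mu_i}{h}\Big)
\end{equation}
as a route to inference, and proved its uniform consistency when $X$ has six
moments and $nh^2\to\infty$. For sample covariance matrices see \cite{JPSZ}.

At a fixed point, $nhf_n(x)$ is a mesoscopic linear statistic. Central limit
theorems for such statistics go back to \cite{BK}. They were proved on all
polynomial scales by He and Knowles \cite{HK}, assuming more than four
moments; see also \cite{LS}. For heavier tails, Aggarwal \cite{A} proved a
local law and bulk universality under $2+\ep$ moments. Benaych-Georges and
Maltsev \cite{BM} found the global fluctuations for tail index in $(2,4)$. For
sparse matrices, He \cite{H} showed that a large fourth moment makes the bulk
eigenvalues fluctuate simultaneously. These results do not give the law of a
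supremum over $1/h$ windows. We know of no published limit law for the maximal
deviation of \eqref{fn}, even for Gaussian entries.

We obtain this law for every matrix \eqref{wigner}, on compact subintervals of
$(-2,2)$, for smooth kernels and bandwidths between $(\log n)^{10}/n$ and
$n^{-\ep}$. It has a phase transition, which we locate exactly. Below the
transition the limit is distribution free. At and above it, the limit depends
explicitly on the tails of the entries.

\section{Methodology and Main Results}

Throughout, $I\subset(-2,2)$ is a compact interval of length $|I|>0$, and $K$
is a real Schwartz function. Except in Theorem \ref{t3}(b), $\int K=1$. For
some fixed $\ep>0$, the bandwidth satisfies
\begin{equation}\label{band}
(\log n)^{10}/n\le h\le n^{-\ep}.
\end{equation}
We study $T_n(x)=nh\big(f_n(x)-Ef_n(x)\big)$, $x\in I$, by comparing it with
the sum of two independent centred Gaussian processes.

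The first process $\xi$ is stationary and depends only on $K$. With
$\widehat K(u)=\int K(x)e^{-iux}dx$, its covariance is
$$r(x)=\frac1{2\pi^2}\int|u|\,|\widehat K(u)|^2e^{iux}\,du .$$
Put $\sigma=\sqrt{r(0)}$ and $\gamma=\sqrt{-r''(0)/r(0)}$.

The second process $\zeta_n$ is smooth and depends only on the entries. Write
$w=X/b_n$, $d=X_{11}/b_n$ and
$$\psi_1(x,a)=\frac{ax-2a^2}{2\pi\sqrt{4-x^2}\,(1-ax+a^2)},\qquad
\psi_2(x,a)=\psi_1(x,a)+\psi_1(x,-a).$$
These functions describe the response of the eigenvalue density to one
diagonal, respectively off-diagonal, entry of size $a$. The covariance of
$\zeta_n$ is
$$E\zeta_n(x)\zeta_n(y)=\binom n2\Cov\big(\psi_2(x,w),\psi_2(y,w)\big)
+n\Cov\big(\psi_1(x,d),\psi_1(y,d)\big).$$
Its size is measured by
\begin{equation}\label{vn}
v_n=n^2E\min(w^4,1)+nE\min(d^2,1).
\end{equation}
By \eqref{dan} below, one always has $1+o(1)\le v_n=o(n)$.

Given $g_1,g_2:I\to[-\infty,\infty]$ and $\Delta\ge0$, let $\mathcal B(\Delta)$
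be the set of $y\in C(I)$ with $g_1-\Delta\le y\le g_2+\Delta$ on $I$.

\begin{theorem}\label{t1}
Let $W$ be defined by \eqref{wigner}, assume \eqref{band}, and put
$$U_n(x)=\xi(x/h)+h\zeta_n(x).$$
There is a sequence $\delta_n\to0$ such that, with
$\Delta_n=3/\log n+\delta_nh\sqrt{v_n}$ and for all $g_1,g_2$,
\begin{align*}
P\big(T_n\in\mathcal B(0)\big)&\le P\big(U_n\in\mathcal B(\Delta_n)\big)+\delta_n,\\
P\big(U_n\in\mathcal B(0)\big)&\le P\big(T_n\in\mathcal B(\Delta_n)\big)+\delta_n .
\end{align*}
\end{theorem}

In particular, $T_n(x)\to_dN(0,\sigma^2)$ whenever $h^2v_n\to0$. Within
\eqref{band}, this covers every $h=O(n^{-1/2})$ and every matrix
\eqref{wigner}. Our main result concerns the supremum. Define
$$M_n=\sigma^{-1}\sup_{x\in I}|T_n(x)|,\qquad u_n=\sqrt{2\log(|I|/h)},\qquad
\bar u_n=u_n+u_n^{-1}\log\frac{\gamma}{2\pi}.$$

\begin{theorem}\label{t2}
Let $W$ be defined by \eqref{wigner}, and assume \eqref{band}.

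{\rm(a)} The convergence
\begin{equation}\label{gumbel}
P\big(u_n(M_n-\bar u_n)\le y\big)\to\exp(-2e^{-y}),\qquad y\in\mathbb R,
\end{equation}
holds if and only if $h^2v_n\log n\to0$.

{\rm(b)} If $h^2v_n\log n$ is bounded, then for every $y$,
$$P\big(u_n(M_n-\bar u_n)\le y\big)=
E\exp\Big(-\frac{2e^{-y}}{|I|}\int_I\cosh\frac{u_nh\zeta_n(x)}{\sigma}\,dx\Big)+o(1).$$

{\rm(c)} If $h^2v_n\log n\to\infty$, then the L\'evy distance between the laws of
$$\frac{\sigma(M_n-u_n)}{h\sqrt{v_n}}\qquad\text{and}\qquad
\frac{\sup_I|\zeta_n|}{\sqrt{v_n}}$$
tends to zero. These laws are tight, and none of their limit points is the
point mass at $0$.

{\rm(d)} For a given bandwidth sequence, \eqref{gumbel} holds for all matrices
\eqref{wigner} if and only if $h=O\big((n\log n)^{-1/2}\big)$.
\end{theorem}

The centring $Ef_n$ depends on the law of the entries. The last theorem gives
two ways to remove it. The first uses moments, and the second uses none.

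\begin{theorem}\label{t3}
Let $W$ be defined by \eqref{wigner}, and assume \eqref{band}.

{\rm(a)} Suppose that $EX^2=1$, $b_n=\sqrt n$, $EX_{11}=0$, $EX_{11}^2<\infty$,
and $E|X|^\alpha<\infty$ for some $2<\alpha\le4$. If
$h\le n^{\alpha/2-2-\ep}$, then \eqref{gumbel} holds with $Ef_n(x)$ replaced by
$\int K(u)f(x-hu)\,du$. If moreover $\int uK(u)\,du=0$ and
$nh^3\sqrt{\log n}\to0$, it holds with $Ef_n$ replaced by $f$.

{\rm(b)} Let $K\not\equiv0$ satisfy $\int u^jK(u)\,du=0$ for all integers
$0\le j\le4/\ep$. Then \eqref{gumbel} holds with $M_n$ replaced by the
uncentred statistic $\sigma^{-1}\sup_I|nhf_n|$, with no further condition on
the entries or on $h$.
\end{theorem}

The proof first gives the matrix a small Gaussian component. Conditionally on
the rest of the matrix, this component produces $\xi$. Here we use
characteristics, as in Huang and Landon \cite{HL}. The conditional spectral
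density is random, and its fluctuation produces $\zeta_n$. The Gaussian
component is then removed by approximate moment matching \cite{EYY}. For this
we use the interpolation and induction on scales of \cite{KY}, and the smooth
maximum of \cite{CCK}.

The main difficulty is to treat the conditional density without losing any
unbounded factor, although $v_n/n$ may tend to zero arbitrarily slowly. We
divide each derivative of a resolvent entry by the imaginary part of that
entry. In these variables the Schur complement recursion is a weighted average,
and no matrix entry, however large, has weight above one. Hyperbolic geometry
was used for resolvent recursions on trees in \cite{FHS}. The concentration and
negative moment bounds in that step are in the spirit of \cite{BG}.

\section{Examples}

The examples below are consequences of the theorems; no simulations are
reported.

The simulations in \cite{Z} use the standard normal kernel, $h=n^{-2/5}$, and
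centred exponential or Poisson entries. For this kernel,
$\sigma=1/(\sqrt2\,\pi)$ and $\gamma=1$. By Theorem \ref{t3}(a),
$$P\Big(|f_n(x)-f(x)|\le\frac{\bar u_n+y/u_n}{\sqrt2\,\pi\,n^{3/5}}
\ \text{ for all }x\in I\Big)\to\exp(-2e^{-y}).$$
The choice $y\approx3.66$ gives a simultaneous band of asymptotic level
$95\%$. The same band is valid for all standardized entries with a moment of
order $\alpha>16/5$.

Next let all entries be distributed as $X$, with $P(|X|>x)\asymp x^{-\alpha}$.
If $2<\alpha<4$, then $v_n\asymp n^{2-\alpha/2}$. For $h=n^{-a}$ with $0<a<1$,
\eqref{gumbel} therefore holds exactly when $a>1-\alpha/4$. At $h=n^{-2/5}$
this means $\alpha>12/5$. If $\alpha=2$, the variance is infinite,
$b_n^2\asymp n\log n$ and $v_n\asymp n/\log n$. Then \eqref{gumbel} holds
exactly when $nh^2\to0$.

\section{Proof of Theorems}

We write $L=\log n$ and $\eta=\Im z$. An event has \emph{overwhelming
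probability} if its complement has probability $O(n^{-D})$ for every $D$. Put
$t=n^{-\kappa}$. The exponent $C$ in $t^{-C}$ is always an absolute constant.
We fix $\kappa>0$ so small that each of the finitely many such factors below is
at most $n^{\min(\ep/2,\,1/1000)}$.

Fix compact intervals $I\subset J_3\subset J_2\subset J_1\subset(-2,2)$, each
in the interior of the next. Let $m$ be the Stieltjes transform of $f$,
continued analytically across $J_1$ from above. Then $m=-1/(z+m)$, and there is
$c_1>0$ such that $\Im m\ge2c_1$ for $\Re z\in J_1$, $0\le\eta\le1$.

Slow variation of $l$ gives $cn\le b_n^2\le n^{1+o(1)}$ and, for every
$\theta>0$,
\begin{equation}\label{dan}
nEw^2\one(|w|\le\theta)\to1,\qquad nE|w|\one(|w|>\theta)\to0;
\end{equation}
see \cite{BGT}. Hence $nP(|w|>\theta)\to0$ and $nE\min(w^4,1)\to0$.

\bigskip
\noindent{\bf Proof of Theorem \ref{t1}.} The proof has eight steps.

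\step{Step 1. Schur complements.}
Let $H$ be real symmetric and let $T$ be a pair of indices. Let $H^{(T)}$ be
the minor with $T$ deleted, and $\mathbf r$ the $(n-2)\times2$ off-diagonal
block. Define the $2\times2$ matrices
$$\Lambda(z)=z+\mathbf r^{\top}(H^{(T)}-z)^{-1}\mathbf r,\qquad \cY=\Im\Lambda,
\qquad\Xi_k=\cY^{-1/2}\Lambda^{(k)}\cY^{-1/2}.$$
They do not depend on the block $H_{TT}$. By the spectral theorem,
$\cY\ge\eta$, the matrix $\cY/\eta$ decreases in $\eta$, and
$\|\Xi_k\|\le k!\eta^{-k}$ for $k=1,2$. The Schur complement formula gives
\begin{equation}\label{schur}
\begin{gathered}
\tr(H-z)^{-1}=\tr(H^{(T)}-z)^{-1}+\tr\big[(H_{TT}-\Lambda)^{-1}\Lambda'\big],\\
\|\cY^{1/2}(H_{TT}-\Lambda)^{-1}\cY^{1/2}\|\le1 .
\end{gathered}
\end{equation}
So the last trace is at most $2/\eta$ in modulus. If $\partial_e$ denotes the
derivative in an entry of $H_{TT}$, then for every value of $H_{TT}$,
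\begin{equation}\label{deriv}
|\partial_e^k\tr(H-z)^{-1}|\le C\|\cY^{-1}\|^k/\eta,\qquad1\le k\le4 .
\end{equation}

\step{Step 2. Adding a Gaussian component.}
Choose $x_0$ so that the conditional law of $X$ given $|X|\le x_0$ is
nondegenerate. Let $p_0$ be the probability of this event, and let
$\nu_1,\nu_2,\nu_3$ be the conditional mean, variance and third central moment.
Put $t_0=tb_n^2/n$, which tends to zero, and $u=t_0/(p_0\nu_2)$.

Define $Y=X$ if $|X|>x_0$. If $|X|\le x_0$, then with probability $1-u$ put
$Y=\nu_1+\lambda(X-\nu_1)$, where $\lambda>0$ and $(1-u)\lambda^2=1-2u$. With
probability $u$, let $Y-\nu_1$ be an independent two-point variable with mean
$0$, variance $\nu_2$ and third moment $\nu$, where
$$(1-u)\lambda^3\nu_3+u\nu=\nu_3+3u\nu_1\nu_2 .$$
Then $\nu=O(1)$, so $Y$ is bounded on $\{|X|\le x_0\}$ uniformly in $n$. On
this event, passing from $X$ to $Y$ preserves the first and third moments and
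lowers the second by $t_0$. It changes the expectation of a $C^1$ function by
$O(t_0)$ times its $C^1$ norm on a fixed compact interval.

Let $A$ be the matrix \eqref{wigner} with off-diagonal entries distributed as
$a=Y/b_n$, and with the same diagonal law. Note that $Ea=0$ and that
\eqref{dan} holds for $a$. Let $B_\tau$ be an independent symmetric matrix
Brownian motion, with variance $\tau$ off the diagonal and $2\tau$ on it. Put
$$H_\tau=A+n^{-1/2}B_\tau,\qquad W'=H_t .$$
We claim that if $F$ is bounded and $|F^{(k)}|\le Q$ on $\mathbb R$ for
$1\le k\le4$, then
\begin{equation}\label{match}
|EF(W'_{12})-EF(W_{12})|\le\frac{CQt}{n^2},\qquad
|EF(W'_{11})-EF(W_{11})|\le\frac{CQt}n .
\end{equation}
The second bound is Taylor's formula. For the first,
$$EF(W'_{12})=EF(a)+\frac t{2n}EF''(a)+O(Qt^2/n^2).$$
Here $EF''(a)=F''(0)+O(Q/n)$, because $Ea=0$ and $E\min(a^2,|a|)=O(1/n)$. On a
compact interval, $y\mapsto F(y/b_n)$ differs from its cubic Taylor polynomial
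by $O(Qb_n^{-4})$ in $C^1$. Therefore
$$EF(a)-EF(w)=-\frac t{2n}F''(0)+O(Qt_0b_n^{-4}).$$
Since $t_0b_n^{-4}\le Ct/n^2$, the claim follows.

\step{Step 3. The resolvent of $A$ and its derivatives.}
Let $R=(A-z)^{-1}$, $s=n^{-1}\tr R$, $\bar s=Es$ and
$$\Omega=\{z:\ \Re z\in J_1,\ t^2\le\eta\le1\}.$$
Apply Step 1 to $H=A$ and $T=\{1,2\}$. We prove that, uniformly in $z\in\Omega$
and for $k=0,1,2$,
\begin{equation}\label{coarse}
\begin{gathered}
\bar s^{(k)}-m^{(k)}\to0,\qquad
\Lambda^{(k)}-(z+m)^{(k)}\mathrm{Id}\to0\ \text{ in probability},\\
E\big(\|\cY^{-1}\|+\|\Xi_1\|+\|\Xi_2\|\big)^{16}\le C .
\end{gathered}
\end{equation}

\emph{Reduction to a scalar recursion.}
Let $\mathbf a=(a_j)_{j\ge2}$ be the off-diagonal part of the first row of $A$.
Let $\widehat R$ be the resolvent of the minor with index $1$ deleted, and
$g_j=\widehat R_{jj}$. Put
$$\Lambda_*=z+\mathbf a^\top\widehat R\,\mathbf a,\qquad
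\widetilde\Lambda=z+\sum_ja_j^2g_j .$$
Then $R_{11}=1/(A_{11}-\Lambda_*)$ and
$\Lambda_*=\Lambda_{11}+(A_{12}-\Lambda_{12})^2/(A_{22}-\Lambda_{22})$.

By \eqref{dan}, truncation at $n^{1/100}$ changes a row with probability
$O(n^{-1/100})$. The truncated entries have mean $O(1/n)$ and second moment
$O(n^{-1+1/100})$. So for two independent truncated rows and a fixed matrix
$Q$, the sums $\sum_{j\ne k}a_ja_kQ_{jk}$ and $\sum_{j,k}a_ja'_kQ_{jk}$ have
mean square $O(n^{-1+1/50}\|Q\|^2)$. Also $P(|A_{12}|>n^{-1/4})=O(n^{-1/2})$.
Hence, outside an event of probability $O(n^{-1/100})$,
\begin{equation}\label{equiv}
|\Lambda_{12}^{(k)}|+|\Lambda_*^{(k)}-\Lambda_{11}^{(k)}|
+|\Lambda_*^{(k)}-\widetilde\Lambda^{(k)}|\le n^{-1/5},\qquad k=0,1,2 .
\end{equation}

For a scalar function $F$ put $\rho_0=1/\Im F$ and $\rho_k=|F^{(k)}|/\Im F$,
$k=1,2$. For $F=\Lambda_*,\Lambda_{11},\widetilde\Lambda$ these quantities are
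always at most $t^{-C}$. By \eqref{equiv}, each of their moments used below is
the same for the three functions, up to $o(1)$.

We have $g_j=1/(A_{jj}-F_j)$, with $F_j$ distributed as $\Lambda_{11}$. If
$g=1/(x-F)$ with $x$ real, then $\Im g=|g|^2\Im F$, $g'=g^2F'$ and
$g''=g^2F''+2g^3F'^2$. Thus
\begin{equation}\label{hyp}
|g|\le\rho_0,\qquad|g'|=\rho_1\Im g,\qquad|g''|\le(\rho_2+2\rho_1^2)\Im g .
\end{equation}

Changing or deleting one row and column changes $R^{(k)}$ by $O(\eta^{-k-1})$
in trace norm. The bounded differences inequality therefore gives, with
overwhelming probability,
\begin{equation}\label{conc}
|s^{(k)}-\bar s^{(k)}|+\Big|\frac1n\sum_jg_j^{(k)}-\bar s^{(k)}\Big|
+\Big|\frac1n\sum_j\min(|g_j-m|,1)-\mathfrak e(z)\Big|\le n^{-1/5},
\end{equation}
where $\mathfrak e(z)=E\min(|R_{11}-m|,1)$.

Let $\hat a_j=a_j\one(|a_j|\le1)$. For a set $N$ of indices determined by the
minor, put $V_N=\sum_{j\in N}(\hat a_j^2-E\hat a_j^2)g_j^{(k)}$. Since
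$nE\hat a_j^4\to0$, Rosenthal's inequality gives, for fixed $p\ge2$,
\begin{equation}\label{ros}
E\big(|V_N|^p\,\big|\,\widehat R\big)\le o(1)\,n^{-1}\sum_j|g_j^{(k)}|^p .
\end{equation}
With probability tending to one, all $|a_j|\le1$. Consequently
\begin{equation}\label{lln}
\widetilde\Lambda^{(k)}=(z+\bar s)^{(k)}+o_P\big(1+\|g_2^{(k)}\|_{L^2}\big).
\end{equation}

\emph{The case $k=0$.}
Suppose that $\mathfrak e(z)\le c_1/4$. By \eqref{conc}, with overwhelming
probability the indices can be split into two sets $N_1,N_2$, determined by the
minor, each containing at least $n/4$ indices with $\Im g_j\ge c_1$. Put
$$S_i=\eta+\sum_{j\in N_i}a_j^2\Im g_j\le\Im\widetilde\Lambda .$$
For $1\le x\le\sqrt n$ and large $n$, Potter's bounds \cite{BGT} give
$$nxEa^2\one(xa^2\le1)\ge cx\,l(b_n/\sqrt x)/l(b_n)\ge c\sqrt x .$$
So a sum of at least $n/4$ of the $a_j^2$ has Laplace transform at most
$e^{-c\sqrt x}$ at $x$. It is smaller than $1/x$ with probability at most
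$e^{1-c\sqrt x}$. As $S_i\ge t^2$, it follows that
\begin{equation}\label{neg}
E(S_i^{-p}\mid\widehat R)\le C_p
\end{equation}
when the splitting exists. Hence $\rho_0$ has bounded moments. We also have
$\Im(z+\bar s)\ge c$. Both conclusions are trivial when $\eta=1$, without any
assumption on $\mathfrak e(z)$.

In either case, \eqref{equiv}, \eqref{hyp} and \eqref{lln} show that
$R_{11}+1/(z+\bar s)\to0$ in $L^1$. Here we used $A_{11}\to0$ in probability.
Taking expectations gives $(\bar s-m)(\bar s-1/m)\to0$. Since
$\Im(1/m)\le-2c_1$, we get $\bar s-m\to0$ and $\mathfrak e(z)=o(1)$, uniformly.
The function $\mathfrak e$ is continuous and $\Omega$ is connected. So for
large $n$, $\mathfrak e\le c_1/4$ on all of $\Omega$, and the above conclusions
hold there.

\emph{The cases $k=1,2$.}
Take first $k=1$, $p=32$, and then $k=2$, $p=16$. Put
$\beta_j=|g_j^{(k)}|/\Im g_j$. The entries with $|a_j|>1$ contribute at most
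$\max_{|a_j|>1}\beta_j$ to $\rho_k(\widetilde\Lambda)$, because the weights
$a_j^2\Im g_j/\Im\widetilde\Lambda$ have sum at most one. Thus, with
overwhelming probability, the quantity $(1+\rho_0)\rho_k$ for
$\widetilde\Lambda$ is at most
$$C(1+S_1^{-1})^2(1+|\bar s^{(k)}|)
+\sum_{i=1}^2(1+S_{3-i}^{-1})^2\Big(|V_{N_i}|+\max_{j\in N_i,\,|a_j|>1}\beta_j\Big).$$
Given the minor, the two factors in each summand are independent. The
conditional $p$th moment of the maximum is at most
$P(|a|>1)\sum_j\beta_j^p=o(1)n^{-1}\sum_j\beta_j^p$. Let
$\mathcal N_k=\|(1+\rho_0)\rho_k\|_{L^p}$ and $\Theta_k=1+|\bar s^{(k)}|$. By
\eqref{ros}, \eqref{neg} and then \eqref{hyp},
$$\mathcal N_k\le C\Theta_k+o(1)\big(\|g_2^{(k)}\|_{L^p}+\|\beta_2\|_{L^p}\big)
\le C\Theta_k+o(1)(1+\mathcal N_k).$$
For $k=2$ the last inequality uses $\mathcal N_1\le C$, which is obtained
first. Hence $\mathcal N_k\le C\Theta_k$.

By \eqref{hyp}, $R_{11}^{(k)}/\Theta_k$ and $g_2^{(k)}/\Theta_k$ are now bounded
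in $L^p$. We may therefore insert \eqref{lln} into the formulas for $R_{11}'$
and $R_{11}''$ and take expectations:
$$\bar s'=m^2(1+\bar s')+o(\Theta_1),\qquad
\bar s''=m^2\bar s''+2m^3(1+m')^2+o(\Theta_2).$$
The functions $m'$ and $m''$ satisfy the same equations without error terms, and
$|1-m^2|\ge4c_1^2$. So $\bar s^{(k)}-m^{(k)}\to0$ and $\mathcal N_k\le C$.
Finally, \eqref{equiv} and $\Im\Lambda_{ii}\ge t^2$ transfer these scalar
statements to the matrix $\Lambda$. On the exceptional event we use the
deterministic bounds of Step 1. This proves \eqref{coarse}.

\step{Step 4. Linearization.}
Put $\varphi_1(z,x)=-xm'/(1+xm)$ and
$\varphi_2(z,x)=\varphi_1(z,x)+\varphi_1(z,-x)$. For real $x$, these are
analytic in a fixed neighbourhood of $J_1$, with
$|\varphi_i|\le C\min(|x|^i,1)$. On $J_1$ we have $|m|=1$ and
$m'=im/\sqrt{4-z^2}$, which gives $\pi^{-1}\Im\varphi_i=\psi_i$. For an entry
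$e$, let $\varphi_e$ be $\varphi_1$ if $e$ is diagonal and $\varphi_2$
otherwise. Summing over the entries on and above the diagonal, define
$$\cL(z)=\sum_e\big(\varphi_e(z,A_e)-E\varphi_e(z,A_e)\big).$$
We show that, uniformly on $\Omega$,
\begin{equation}\label{lin}
E\big|\partial_z^k\big(n(s-\bar s)-\cL\big)\big|^2\le o(v_n)+t^{-C},\qquad k=0,1.
\end{equation}

Take $e=(1,1)$ or $(1,2)$. Let $\Gamma(x)$ be the change in $\tr R$ when the
entry $e$ goes from $0$ to $x$. This random function is independent of $A_e$.
By \eqref{schur}, for $j\le2$ and $k\le1$,
$$\sup_x|\partial_x^j\partial_z^k\Gamma|\le
C(1+\|\cY^{-1}\|)^2(1+\|\Xi_1\|^2+\|\Xi_2\|),$$
which is bounded in $L^4$ by \eqref{coarse}. If $\Lambda$ is replaced by
$(z+m)\mathrm{Id}$ and the other entries of $A_{TT}$ by zero, then $\Gamma$
becomes $\varphi_e$. Near these values the inverse in \eqref{schur} is bounded
uniformly in $x$. Hence \eqref{coarse} gives
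$$\epsilon:=\max_{j\le2,\,k\le1}\ \sup_x|\partial_x^j\partial_z^k(\Gamma-\varphi_e)|\to0
\quad\text{in }L^2 .$$
Both functions vanish at $x=0$. For the diagonal entry it follows that
$|\partial_z^k(\Gamma-\varphi_e)|\le\epsilon\min(|x|,1)$. For the off-diagonal
entry, $\varphi_e$ is even and $\partial_x\Gamma(0)=-2\partial_zR^\circ_{12}$,
where $R^\circ$ is the resolvent with $A_{12}=0$. So
$$|\partial_z^k(\Gamma-\varphi_e)|\le\epsilon\min(x^2,1)
+2|\partial_z^{k+1}R^\circ_{12}|\min(|x|,1).$$
By exchangeability, $E|R_{12}^{(k)}|^2\le t^{-C}/n$ for $k\le2$. Also
$\|\partial_z^k(R-R^\circ)\|\le t^{-C}\min(|A_{12}|,1)$. Therefore
\begin{equation}\label{off}
E|\partial_z^kR^\circ_{12}|^2\le t^{-C}/n,\qquad k\le2 .
\end{equation}
The Efron--Stein inequality bounds the left side of \eqref{lin} by
$\sum_eE|\partial_z^k(\Gamma-\varphi_e)(A_e)|^2$. Replacing $w$ by $a$ changes
\eqref{vn} by $O(1)$, and \eqref{lin} follows.

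\step{Step 5. The conditional density.}
Let $\cE$ be the event that $|s^{(k)}-\bar s^{(k)}|\le2n^{-1/5}$ on $\Omega$
for $k\le2$. By \eqref{conc} and a net, it has overwhelming probability. Let
$\Re z\in J_2$ and $-c_1t/2\le\eta\le1/2$. On $\cE$, \eqref{coarse} shows that
$\mu\mapsto s(z+t\mu)$ maps the disc $|\mu-m(z)|\le c_1/2$ into itself with
Lipschitz constant $O(t)$. Its fixed point
$$\fm(z)=s\big(z+t\fm(z)\big)$$
is analytic and satisfies $\Im\fm\ge c_1$. By implicit differentiation, $\fm$,
$\fm'$ and $\fm''$ are bounded. Define the deterministic function $\bar\fm$ in
the same way from $\bar s$, and put $\fm=\bar\fm$ off $\cE$. Subtracting the
two fixed point equations gives, on $\cE$,
\begin{equation}\label{sub}
\fm(z)-\bar\fm(z)=\big(1+O(t)\big)(s-\bar s)\big(z+t\bar\fm(z)\big).
\end{equation}

Let $\chi_0$ be a smooth function supported in $J_3$ and equal to one near $I$.
For $x\in I$, put $K_x(y)=K((x-y)/h)\chi_0(y)$. As $K$ is a Schwartz function
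and $h\le n^{-\ep}$, we have $nhf_n(x)=\tr K_x(W)+O(n^{-10})$. Define
$$Z(x)=\frac n\pi\int K_x(y)\Im\fm(y)\,dy,\qquad
\bar Z(x)=\frac n\pi\int K_x(y)\Im\bar\fm(y)\,dy .$$

In a fixed neighbourhood of $J_1$ we have $E|\cL|^2\le Cv_n$. By Cauchy's
formula, the suprema of $|\cL|$ and $|\cL'|$ over a smaller neighbourhood have
second moments $O(v_n)$. Apply \eqref{lin} on the curve $y+t\bar\fm(y)$,
$y\in J_3$, together with $\sup|F|^2\le C\int(|F|^2+|F'|^2)$. With \eqref{sub},
this gives
$$E\sup_{J_3}|n(\fm-\bar\fm)-\cL|\le o(\sqrt{v_n})+t^{-C}.$$
Since $\int K=1$, it follows that
\begin{equation}\label{Z}
E\sup_I\big|Z-\bar Z-h\pi^{-1}\Im\cL\big|\le o(h\sqrt{v_n})+Cn^{-\ep/2}.
\end{equation}
As $E\cL=0$, the same bound holds for $\sup_I|EZ-\bar Z|$.

The processes $\Im\cL/(\pi\sqrt{v_n})$ and $\zeta_n/\sqrt{v_n}$ have bounded
second moments in the Sobolev space $H^1(I)$, so they are tight in $C(I)$.
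Their covariances differ by $O(1/v_n)$, and the first is a sum of independent
terms of size $O(v_n^{-1/2})$. Along the $n$ with $v_n\ge n^\ep$, Lindeberg's
theorem shows that their Prokhorov distance tends to zero. For the other $n$,
both $h\cL$ and $h\zeta_n$ are $O_P(n^{-\ep/2})$ on $I$. So there are
$\delta_n\to0$ and a coupling such that
\begin{equation}\label{couple}
P\Big(\sup_I|Z-EZ-h\zeta_n|>\delta_nh\sqrt{v_n}+n^{-\ep/4}\Big)\le\delta_n .
\end{equation}

\step{Step 6. Fluctuations about the conditional density.}
Let $\mathcal G\subset I$ be a grid of mesh $n^{-3}$. Write
$S(H)=(\tr K_x(H))_{x\in\mathcal G}$. Call $\Phi:\mathbb R^{\mathcal G}\to\mathbb R$
\emph{admissible} if $|\Phi(0)|\le C$ and
$$\sum_{x_1,\dots,x_k}|\partial_{x_1}\cdots\partial_{x_k}\Phi|\le CL^{2k-1},
\qquad1\le k\le4 .$$
Take $\xi$ independent of $A$. We prove that, on $\cE$ and for admissible $\Phi$,
\begin{equation}\label{gauss}
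E\big[\Phi(S(W'))\mid A\big]=E\big[\Phi\big(Z+\xi(\cdot/h)\big)\mid A\big]+O(L^{-3}).
\end{equation}
In the rest of this step, $A\in\cE$ is fixed.

\emph{A local law.}
Let $G_\tau(z)=(H_\tau-z)^{-1}$ and $s_\tau=n^{-1}\tr G_\tau$. Put
$\eta_*=L^5/n$. For $\Re z\in J_2$ and $\eta_*/8\le\eta\le1/2$, define
$$z_\tau=z+(t-\tau)\fm(z),\qquad\eta_\tau=\Im z_\tau\asymp\eta+t-\tau,\qquad
D_\tau(z)=s_\tau(z_\tau)-\fm(z).$$
Then $D_0=0$, and It\^o's formula gives
\begin{equation}\label{ito}
dD_\tau=d\cM_\tau+\Big(D_\tau s_\tau'(z_\tau)+\frac{s_\tau''(z_\tau)}{2n}\Big)d\tau,
\qquad d\cM_\tau=-n^{-3/2}\tr\big(G_\tau(z_\tau)^2dB_\tau\big).
\end{equation}
Stop when $|D_\tau|$ reaches $L^3/(n\eta_\tau)$. Until then,
$\Im s_\tau(z_\tau)\le(1+CL^{-2})\Im\fm$. For $k\ge2$ we have
$n^{-1}\tr|G_\tau(z_\tau)|^k\le\eta_\tau^{1-k}\Im s_\tau(z_\tau)$. So the
quadratic variation of $\cM$ up to time $\tau$ is $O((n\eta_\tau)^{-2})$. Apply
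the exponential martingale inequality on dyadic ranges of $\eta_\tau$. With
overwhelming probability, up to the stopping time,
$|\cM_\tau|\le L/(n\eta_\tau)$ and
$$|D_\tau|\le\frac{2L}{n\eta_\tau}
+(1+CL^{-2})\int_0^\tau|D_v|\frac{\Im\fm}{\eta_v}\,dv .$$
The Gronwall factor from $v$ to $\tau$ is
$(\eta_v/\eta_\tau)^{1+CL^{-2}}\le C\eta_v/\eta_\tau$. Hence
$|D_\tau|\le CL^2/(n\eta_\tau)$, and the stopping never occurs.

By \eqref{ito}, both $D_\tau$ and $\cM_\tau$ have polynomially bounded Lipschitz
constants in $z$. A net and Cauchy's formula now show that, with overwhelming
probability,
\begin{equation}\label{local}
|\partial_z^kD_\tau(z)|\le\frac{CL^2}{n\eta_\tau\eta^k}\quad(k\le2),\qquad
|\cM_\tau(z)|\le\frac{2L}{n\eta_\tau},
\end{equation}
for all $\tau\le t$, all $\Re z$ in a fixed neighbourhood of $J_3$, and
$\eta_*/4\le\eta\le1/4$.

\emph{Reduction to a martingale.}
Differentiate $s_\tau(z_\tau)=\fm+D_\tau$ in $z$ and use
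$\partial_zz_\tau=1+O(t)$. This gives
$|s_\tau^{(k)}(z_\tau)|\le C+CL^2/(n\eta_\tau\eta^k)$ for $k=1,2$. Put
$\widetilde\cM_\tau=\int_0^\tau\partial_zz_v\,d\cM_v$. Integration by parts gives
$\widetilde\cM_t=\cM_t+\fm'\int_0^t\cM_\tau\,d\tau$. So \eqref{ito} and
\eqref{local} yield
\begin{equation}\label{mart}
nD_t(z)=n\widetilde\cM_t(z)+O\big(L^3+L^4/(n\eta^2)\big).
\end{equation}

Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near $0$. Put
$\widetilde K_x(y+i\eta)=\chi(\eta/h)\sum_{j\le5}(i\eta)^jK_x^{(j)}(y)/j!$. The
Helffer--Sj\"ostrand formula and a direct estimate give
\begin{equation}\label{hs}
K_x(\mu)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\widetilde K_x(z)}{\mu-z}\,d^2z,
\qquad\int|\bar\partial\widetilde K_x(y+i\eta)|\,dy\le
C\Big(\frac{|\eta|}h\Big)^5\one(|\eta|\le h).
\end{equation}
In the integrals below, $\fm$, $z_\tau$, $D_\tau$ and $\widetilde\cM_\tau$ are
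defined in the lower half-plane by complex conjugation. By \eqref{hs} and
Stokes' formula,
$$\tr K_x(W')-Z(x)=\frac n\pi\int\bar\partial\widetilde K_x\,D_t\,d^2z .$$
Since $|s_t'|\le|s_t|/|\eta|$, we have $|D_t|\le C\eta_*/|\eta|$ for
$|\eta|<\eta_*$. That strip contributes $O(n\eta_*(\eta_*/h)^5)=O(L^{-20})$. The
error in \eqref{mart} contributes $O(hL^3+L^4/(nh))$. Thus, with overwhelming
probability and for all $x$,
\begin{equation}\label{N}
\tr K_x(W')=Z(x)+N_t(x)+O(L^{-6}),\qquad
N_\tau(x)=\frac n\pi\int_{|\eta|\ge\eta_*}\bar\partial\widetilde K_x\,\widetilde\cM_\tau\,d^2z .
\end{equation}

\emph{The covariation.}
The covariation of $n\widetilde\cM(z)$ and $n\widetilde\cM(z')$ has density
$2\partial_z\partial_{z'}\Psi_\tau$ in $\tau$, where
$$\Psi_\tau=\frac1n\tr G_\tau(z_\tau)G_\tau(z'_\tau)
=\frac{\fm(z)-\fm(z')}{z_\tau-z'_\tau}+\frac{D_\tau(z)-D_\tau(z')}{z_\tau-z'_\tau}.$$
Let $\eta_\wedge=\min(|\eta|,|\eta'|)$. By \eqref{local}, the last fraction is
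$O\big(L^2/(n\eta_\wedge(\eta_\wedge+t-\tau))\big)$. Indeed, in opposite
half-planes the denominator is at least $\eta_\wedge$. In the same half-plane
it is at least $|z-z'|/2$, and we use the bound on $\partial_zD_\tau$.

Let $q_\tau(x,x')$ be the covariation density of $N$. Let $q^\circ_\tau$ be its
deterministic part, which comes from the first fraction. Cauchy's formula and
\eqref{hs} give
\begin{equation}\label{q}
E\int_0^t\max_{x,x'}|q_\tau-q^\circ_\tau|\,d\tau\le CL^3/(nh)\le CL^{-7}.
\end{equation}
Here the exceptional event is negligible, because $q_\tau$ is polynomially
bounded.

The first fraction equals $-\partial_\tau\log(z_\tau-z'_\tau)$. Its contribution
to the total covariation is therefore
$$2\partial_z\partial_{z'}\log\frac{z_0-z_0'}{z-z'}
=-\frac{2\cdot\one(\eta\eta'<0)}{(z-z')^2}+O(t^{-2}).$$
In opposite half-planes this uses $|z_0-z_0'|\ge2c_1t$. In the same half-plane,
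Step 5 shows that the logarithm stays analytic and bounded within distance $ct$
of $(z,z')$.

Now consider the bilinear form
$$\mathcal V(F_1,F_2)=\frac1{2\pi^2}\iint
\frac{(F_1(\mu)-F_1(\mu'))(F_2(\mu)-F_2(\mu'))}{(\mu-\mu')^2}\,d\mu\,d\mu'.$$
By residues, its value at $(\mu-z)^{-1}$ and $(\mu-z')^{-1}$ is exactly
$-2\cdot\one(\eta\eta'<0)/(z-z')^2$. So \eqref{hs} and Plancherel's formula give
\begin{equation}\label{cov}
\int_0^tq^\circ_\tau\,d\tau=\mathcal V(K_x,K_{x'})+O\big(h^2t^{-2}+(\eta_*/h)^5\big)
=r\Big(\frac{x-x'}h\Big)+O(L^{-6}).
\end{equation}

\emph{Gaussian approximation.}
The matrices $\bar q_\tau=Eq_\tau$ are positive semidefinite. Let $V(\tau,y)$ be
the expectation of $\Phi(Z+y+\mathbf g)$, where $\mathbf g$ is centred Gaussian
with covariance $\int_\tau^t\bar q_v\,dv$. It\^o's formula for $V(\tau,N_\tau)$
and \eqref{q} give
$$|E\Phi(Z+N_t)-V(0,0)|\le CL^3E\int_0^t\max_{x,x'}|q_\tau-\bar q_\tau|\,d\tau\le CL^{-4}.$$
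By \eqref{q} and \eqref{cov}, the covariance $\int_0^t\bar q_v\,dv$ differs
entrywise by $O(L^{-6})$ from that of $\xi(\cdot/h)$. Linear interpolation
between the two covariances changes the expectation by $O(L^3L^{-6})$. With
\eqref{N}, this proves \eqref{gauss}.

\step{Step 7. Removing the Gaussian component.}
We show that, for admissible $\Phi$,
\begin{equation}\label{comp}
|E\Phi(S(W))-E\Phi(S(W'))|\le Cn^{-\kappa/2}.
\end{equation}
For $\theta\in[0,1]$, let $W^\theta$ have independent entries, each taken from
$W'$ with probability $\theta$ and from $W$ otherwise. For bounded $F$,
\begin{equation}\label{interp}
\frac d{d\theta}EF(W^\theta)=\sum_eE\big[F(W^\theta;W'_e)-F(W^\theta;W_e)\big],
\end{equation}
where the second argument is the value put in the entry $e$.

Let $\delta=\kappa/20$, and apply Step 1 to $H=W^\theta$. We claim that,
uniformly in $\theta$, $T$, $\Re z\in J_3$ and $\eta\ge n^{-1+\delta}$,
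\begin{equation}\label{low}
\cY(z)\ge n^{-\delta}\quad\text{with overwhelming probability.}
\end{equation}
This is trivial for $\eta\ge n^{-\delta}$. It suffices to deduce it at height
$\eta$ from its validity at height $n^\delta\eta$, since only a bounded number
of such steps is needed. By monotonicity, $\cY\ge n^{-2\delta}$ at height
$\eta$ with overwhelming probability.

Let $s^\theta=n^{-1}\tr(W^\theta-z)^{-1}$ and $F=\exp(-DL\,\Im s^\theta)$, with
$D$ fixed. By \eqref{schur}, changing one entry changes $F$ by a bounded factor.
On the event $\cY\ge n^{-2\delta}$, \eqref{deriv} bounds the first four
derivatives of $F$ in an entry of the block $T$ by $Cn^{9\delta}F(W^\theta)$,
for all values of that entry. This event does not depend on the entry. So
\eqref{match} and \eqref{interp} give, for every $D'$,
$$\Big|\frac d{d\theta}EF\Big|\le Ctn^{9\delta}EF+O(n^{-D'}).$$
At $\theta=1$, \eqref{local} gives $\Im s^1\ge c_1/2$ with overwhelming
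probability. By Gronwall's inequality, $EF\le Cn^{-Dc_1/2}$ for all $\theta$.
Since $D$ is arbitrary, Markov's inequality gives $\Im s^\theta\ge c_1/4$ with
overwhelming probability.

By \eqref{schur}, the matrix $Q=\big(\Im(H^{(T)}-z)^{-1}\big)^{1/2}$ therefore
satisfies $\|Q\|_{HS}^2\ge cn$ with overwhelming probability. Also
$\|Q\|^2\le1/\eta$. Condition on such a minor. For a unit vector
$\mathbf x\in\mathbb R^2$ we have
$\mathbf x^\top\cY\mathbf x\ge|Q\mathbf r\mathbf x|^2$. Say $|x_1|\ge1/2$.

Represent each entry in the first column of $b_n\mathbf r$ as a fair choice
between two independent copies, that is, as $\alpha_j+\omega_j\epsilon_j$ with an
independent sign $\epsilon_j$. Since $b_nW^\theta_{12}$ converges in law to $X$
uniformly in $\theta$, we have $P(c\le|\omega_j|\le C)\ge c$. Let $Q_1$ be
obtained by multiplying the $j$th column of $Q$ by
$\omega_j\one(c\le|\omega_j|\le C)$. Then $\|Q_1\|^2_{HS}$ is a sum of
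independent terms in $[0,C/\eta]$. By Chernoff's inequality it is at least $cn$,
except with probability $e^{-cn\eta}$.

We now use the small ball inequality of \cite[Corollary 2.4]{RV}: for a vector
$\boldsymbol\epsilon$ of independent signs and any fixed $\mathbf y$,
$$P\big(|Q_1\boldsymbol\epsilon-\mathbf y|<\tfrac12\|Q_1\|_{HS}\big)
\le2\exp\big(-c\|Q_1\|_{HS}^2/\|Q_1\|^2\big).$$
Condition on everything but the signs with $c\le|\omega_j|\le C$. We get
$|Q\mathbf r\mathbf x|^2\ge cn/b_n^2=n^{-o(1)}$, except with probability
$3e^{-cn\eta}$. The entries of $\mathbf r$ are at most $n^D$, except with
probability $O(n^{1-D})$. So a polynomial net in $\mathbf x$ proves \eqref{low}.

The matrices $\cY(z)$ and $\cY(z')$ are comparable when $|z-z'|\le\eta/2$.
Together with \eqref{low} and monotonicity, this shows that with overwhelming
probability $\cY\ge cn^{-2\delta}\min(1,n\eta)$ for all $\Re z\in J_3$ and
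$0<\eta\le h$. On this event, \eqref{deriv} and \eqref{hs} give
$$|\partial_e^k\tr K_x(H)|\le Cn^{2k\delta},\qquad1\le k\le4,$$
for all $x$ and all values of the entry $e$. Hence the first four derivatives
of $\Phi(S(H))$ in that entry are $O(n^{9\delta})$. Now \eqref{match} and
\eqref{interp} give \eqref{comp}.

\step{Step 8. Conclusion.}
Coordinate functions are admissible. So \eqref{gauss} and \eqref{comp} give
\begin{equation}\label{mean}
nhEf_n(x)=EZ(x)+O(L^{-3}),\qquad x\in\mathcal G .
\end{equation}
For bounded admissible $\Phi$ they then give
\begin{equation}\label{final}
E\Phi(T_n)=E\Phi\big(\xi(\cdot/h)+Z-EZ\big)+O(L^{-2}).
\end{equation}
With probability tending to one, $T_n$, $Z-EZ$ and $\xi(\cdot/h)$ vary by
$O(1/n)$ on every cell of the grid. For the first two this is deterministic,
and for the last it follows from $E\sup_{I/h}|\xi'|^2\le C/h$.

For $x\in\mathcal G$, let $g_1^*(x)$ be the supremum of $g_1$, and $g_2^*(x)$
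the infimum of $g_2$, over the cell of $x$. Let $\chi_1$ be a smooth function
with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on
$[2,\infty)$. With $\beta=4L^2$, put
$$\Phi(y)=\chi_1\Big(\frac L\beta\log\sum_{x\in\mathcal G}
\big(e^{\beta(y_x-g_2^*(x))}+e^{\beta(g_1^*(x)-y_x)}\big)\Big).$$
This function is admissible, uniformly in $g_1,g_2$. Since
$\log(2|\mathcal G|)=3L+O(1)$, it equals one if
$g_1^*-C/n\le y\le g_2^*+C/n$. It vanishes unless
$g_1^*-2/L\le y\le g_2^*+2/L$. Apply \eqref{final} to $\Phi$, and then
\eqref{couple}, with the coupling independent of $\xi$. After enlarging
$\delta_n$, we obtain both inequalities of the theorem. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{t2}.}
We first record two facts about the Gaussian processes.

The covariance $r$ is smooth and $r(x)\log x\to0$. For such a process, the
maximum and the minimum over a long interval are asymptotically independent and
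have Gumbel limits \cite[Sections 8.2 and 11.1]{LLR}. In our notation, for a
subinterval $J\subset I$,
$$P\Big(-\bar u_n-\frac{y'}{u_n}\le\frac{\xi(x/h)}\sigma\le\bar u_n+\frac y{u_n}
\text{ on }J\Big)\to\exp\Big(-\frac{|J|}{|I|}(e^{-y}+e^{-y'})\Big).$$
These events are asymptotically independent for finitely many disjoint
intervals. To see this, write $\xi$ as white noise convolved with the function
whose Fourier transform is $\sqrt{|u|/\pi}\,\widehat K(u)$. This function and
its derivative are $O(|x|^{-3/2})$. Cutting it off smoothly at $h^{-1/2}$
changes $\xi(x/h)$ by $O_P(h^{1/3})$ uniformly on $I$, and makes its values at
distance $C\sqrt h$ independent. Short gaps between the intervals are
negligible by the displayed limit. It follows that
\begin{equation}\label{trend}
P\Big(\sup_I\Big|\frac{\xi(x/h)}\sigma+\frac{g_n(x)}{u_n}\Big|\le\bar u_n+\frac y{u_n}\Big)
\to\exp\Big(-\frac{2e^{-y}}{|I|}\int_I\cosh g\Big)
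\end{equation}
when $g_n=g$ is a step function. By monotone approximation, \eqref{trend} holds
whenever $g_n\to g$ in $C(I)$.

Next we show that
\begin{equation}\label{nondeg}
\int_IE\zeta_n(x)^2dx\ge cv_n\quad\text{for large $n$, along any sequence with }v_n\to\infty .
\end{equation}
For $a\ne0$, $\psi_i(\cdot,a)/\min(|a|^i,1)$ is a nonzero analytic function on
$(-2,2)$. So are its one-sided limits at $a=0$ and $a=\pm\infty$. By
compactness, $\int_I\psi_i(x,a)^2dx\ge c\min(a^{2i},1)$. It remains to bound the
means. We have $n^2(E\psi_2(x,w))^2=O(1)$. For every $x_1>0$, the
Cauchy--Schwarz inequality gives
$$n(E\psi_1(x,d))^2\le Cx_1^2+Cv_nP(|X_{11}|>x_1).$$
Both are $o(v_n)$, which proves \eqref{nondeg}. By \eqref{band},
$u_n^2\asymp\log n$, and $v_n\to\infty$ along any sequence on which
$h^2v_n\log n$ is bounded below.

(b) Here $u_n\Delta_n\to0$, and the processes $u_nh\zeta_n/\sigma$ are tight in
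$C(I)$. Along any subsequence on which they converge in law, condition on them
and apply \eqref{trend}. The limit is continuous in $y$, so Theorem \ref{t1}
gives the assertion.

(c) Here $\Delta_n+1/u_n=o(h\sqrt{v_n})$. Divide $I$ into a fixed number of
equal intervals. On each of them, the maxima of $\xi(x/h)$ and of $-\xi(x/h)$
are $\sigma u_n+O_P(1/u_n)$. Hence $\sup_I|U_n|$ differs from
$\sigma u_n+h\sup_I|\zeta_n|$ by at most $O_P(1/u_n)$ plus the largest
oscillation of $h\zeta_n$ on one of these intervals. By tightness of
$\zeta_n/\sqrt{v_n}$, refining the partition shows that the difference is
$o_P(h\sqrt{v_n})$. Now apply Theorem \ref{t1}. Every limit point of
$\zeta_n/\sqrt{v_n}$ is Gaussian, and it is nonzero by \eqref{nondeg}.

(a) Sufficiency follows from (b). If the condition fails, then along a
subsequence $h^2v_n\log n$ has a limit in $(0,\infty]$, and
$\zeta_n/\sqrt{v_n}$ converges in law to a nonzero process. If the limit is
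finite, then by (b) every limit point of the probability in \eqref{gumbel} is
strictly less than $\exp(-2e^{-y})$. If it is infinite, then by (c) the sequence
$u_n(M_n-\bar u_n)$ is not tight.

(d) Sufficiency follows from (a) and $v_n=o(n)$. If $nh^2\log n$ is unbounded,
choose $n_1<n_2<\cdots$ at which it exceeds $2^k$. Let $X$ be symmetric, with
$P(|X|=\sqrt{n_k})=2^{-k}/n_k$ for $k\ge1$ and the remaining mass at zero. Then
$EX^2=1$. With $b_n=\sqrt n$ we have $v_{n_k}\ge2^{-k}n_k$, so \eqref{gumbel}
fails by (a). \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}.}
(a) We have $v_n\le Cn^{2-\alpha/2}$, so $h\sqrt{v_n}\le Cn^{-\ep}$ and
\eqref{gumbel} holds. By \eqref{Z} and \eqref{mean}, which extends from the grid
to $I$, we have $nhEf_n=\bar Z+O(L^{-3})$. It remains to compare $\bar\fm$ with
$m$.

Now $Ea^2=(1-t)/n$ and $E|a|^\alpha\le Cn^{-\alpha/2}$. For $z\in\Omega$, regard
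$R_{12}$ as a function $F$ of $A_{12}=a$. Then $F'=-R_{11}R_{22}-R_{12}^2$ and
$|F''(0)|\le t^{-C}|R_{12}^\circ|$. Conditionally on the other entries, Taylor's
formula gives
$$EaF(a)=F'(0)Ea^2+\tfrac12F''(0)Ea^3\one(|a|\le1)+O\big(t^{-C}E\min(a^4,a^2)\big)$$
and $EF'(a)=F'(0)+O(t^{-C}/n)$. We have
$E|a|^3\one(|a|\le1)\le Cn^{(1-\alpha)/2}$ and $\min(a^4,a^2)\le|a|^\alpha$.
Bounded differences give $E|s-\bar s|^2\le t^{-C}/n$, so exchangeability gives
$ER_{11}R_{22}=\bar s^2+O(t^{-C}/n)$. Using \eqref{off}, we obtain
$$EA_{12}R_{12}=-\frac{1-t}n\bar s^2+O(t^{-C}n^{-\alpha/2}).$$
Similarly, $EA_{11}R_{11}=O(t^{-C}/n)$. The identity $1+zs=n^{-1}\tr AR$ then
yields
$$1+z\bar s+(1-t)\bar s^2=O(t^{-C}n^{1-\alpha/2}).$$
At $z=y+t\bar\fm(y)$, $y\in J_3$, the left side is
$1+y\bar\fm+\bar\fm^2=(\bar\fm-m)(\bar\fm-1/m)$. Hence
$\bar\fm-m=O(t^{-C}n^{1-\alpha/2})$ on $J_3$, and
$$\sup_{x\in I}\Big|\bar Z(x)-nh\int K(u)f(x-hu)\,du\Big|
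\le Cht^{-C}n^{2-\alpha/2}\le Cn^{-\ep/2}.$$
This is $o(1/u_n)$, which proves the first assertion. If $\int uK(u)\,du=0$, then
$\int K(u)f(x-hu)\,du=f(x)+O(h^2)$ on $I$, and the second assertion follows.

(b) The proofs of \eqref{gauss} and \eqref{comp} did not use $\int K=1$. By
Step 5, $\fm$ is analytic and bounded within distance $ct$ of $J_3$. So the
$j$th derivative of $\chi_0\Im\fm$ is $O(t^{-j})$. Taylor's formula and the
vanishing moments give, with $j=\lfloor4/\ep\rfloor+1$,
$$\sup_I|Z|\le Cnh(h/t)^j\le Cn^{1-j\ep/2}\le C/n .$$
The argument of Step 8 now gives the inequalities of Theorem \ref{t1} with
$nhf_n$, $\xi(\cdot/h)$ and $3/\log n$ in place of $T_n$, $U_n$ and $\Delta_n$.
The assertion follows from \eqref{trend} with $g=0$. \qed

\end{document}
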